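\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}

\begin{document}

\title{A Short Convergence Proof for Hybrid Random/Deterministic
Parallel Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the almost sure convergence of
HyFLEXA, the random/greedy parallel method of Daneshmand, Facchinei,
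Kungurtsev, and Scutari for nonconvex composite optimization. The
iterations are grouped into \emph{windows} whose step-sizes add up to
about one. A variance computation, in which the iterates do not appear,
shows that each block is sampled during a fixed share of every late
window. The rest of the argument is deterministic. It needs no martingale
theorem, no Lipschitz or H\"older estimate for the best-response map, and
no separate passage from $\liminf$ to $\lim$. Under the original
hypotheses it shows that \emph{every} limit point is a fixed-point of the
best-response map, whether or not the nonsmooth term is separable.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\x\in X}\; V(\x)\triangleq F(\x)+G(\x),
\end{equation}
in which $F$ is smooth but need not be convex, $G$ is convex but need not
be smooth or separable, and $X$ is a product of $N$ closed convex sets.
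For very large instances, Daneshmand, Facchinei, Kungurtsev, and Scutari
\cite{DFKS} introduced the algorithm HyFLEXA. Each iteration draws a random
pool of blocks, keeps some of them by a greedy test, and moves these in
parallel toward an approximation of their best responses $\hx_i(\x^k)$.
The main result of \cite{DFKS} has two parts. With probability one
(w.p.1), \emph{some} limit point of the iterates is a fixed-point of $\hx$
\cite[Th.~2]{DFKS}. If $G$ is separable, then w.p.1 \emph{every} limit
point is stationary \cite[Th.~3]{DFKS}.

The analysis of such methods starts from a descent inequality, which
controls only the blocks that are updated. With diminishing step-sizes,
the proofs known to us then go through three more stages: (a) a
\emph{probabilistic argument along the trajectory}, giving
$\liminf_k\|\hx(\x^k)-\x^k\|=0$; (b) a \emph{quantitative continuity
estimate} for $\hx$; and (c) a \emph{crossing argument}, which turns the
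$\liminf$ into a limit.

\noindent\texttt{Point (a)}: In \cite{DFKS} this stage is a study of the
random set of iterations at which the block with the largest residual is
sampled. Razaviyayn, Hong, Luo, and Pang \cite[Th.~1]{RHLP} take
conditional expectations and apply the supermartingale convergence
theorem. Theirs is the shortest earlier proof we know of a comparable
statement; it covers separable $G$, exact updates, and no greedy step.
Conditioning on the past is also the tool in later work on related
methods, such as \cite{YPLO} and the recent \cite{Yang26}.

\noindent\texttt{Point (b)}: Both \cite{DFKS} and \cite{RHLP} import the
Lipschitz continuity of $\hx$ from the work of Facchinei, Scutari, and
Sagratella \cite{FSS}. This property can fail when $G$ is not separable
(see Sec.~\ref{sec:prelim}).

\noindent\texttt{Point (c)}: One supposes that the residual crosses an
interval $[\delta,2\delta]$ infinitely often, and derives incompatible
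upper and lower bounds on the sum of the step-sizes over a crossing
\cite{DFKS,RHLP,FSS}. Li and Milzarek \cite{LM} have made this into a
general theorem for Lipschitz residuals.

We replace the three stages by one observation. Cut the iterations into
consecutive windows in which the step-sizes sum to about one. By the
descent inequality, the average residual of the updated blocks over a
window tends to zero. This average controls both the distance traveled in
the window and, for each block that is sampled often enough, the smallest
residual of that block in the window. Hence, for each block, every late
iterate is close to an iterate at which that block is nearly optimal. The
resulting proof has the following features:
\begin{enumerate}
\item Probability is used once, to bound a variance;
\item Of the continuity of $\hx$, only a closed graph is needed;
\item All limit points are reached directly, without stage (c).
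\end{enumerate}
We comment on each feature and on the origin of its ingredients.

\noindent\texttt{Feature 1}: The variance is that of a weighted sum of
sampling indicators. No filtration or conditional expectation is
introduced, and a single null set serves all problems, starting points,
greedy choices, and errors. The computation is the textbook one behind
the strong law for uncorrelated variables. Its conclusion resembles the
frequent-update conditions of asynchronous stochastic approximation
\cite{Borkar}.

\noindent\texttt{Feature 2}: One inequality, a variational inequality in
the form of Minty \cite{Minty}, contains all we use about $\hx$. Tested at
the current point it gives descent, and tested at a midpoint it gives the
closed graph. The descent estimate itself is essentially that of
\cite{FSS,DFKS}. We reprove it, with Jensen's inequality in place of the
recursion used in \cite{DFKS} for nonseparable $G$.

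\noindent\texttt{Feature 3}: Windows measured by step-size are classical
in stochastic approximation \cite{KC}; see \cite{QMM} for a recent use.
The way we bound their diameter is the discrete form of a familiar fact
on gradient flows: a curve of finite energy is asymptotically constant on
unit time intervals. What we have not found in the literature is the use
of windows to separate the sampling from the dynamics of HyFLEXA and to
dispense with (a)--(c) together. For nonseparable $G$ our conclusion is
stronger than \cite[Th.~2]{DFKS}. We claim no priority for conclusions of
this form: Scutari and Sun revisit the method in \cite[Algorithm~7]{SS}
and, as we recall, reach all limit points by the route (a)--(c), under
additional hypotheses that make $\hx$ H\"older continuous.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:alg} states
the algorithm and the two theorems, and Section~\ref{sec:concl} concludes.
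The Appendix contains the complete proof and relies on no result of
\cite{DFKS}.

\section{Problem Definition and Preliminaries}\label{sec:prelim}

Let $\cN\triangleq\{1,\dots,N\}$ and $X=X_1\times\dots\times X_N$, with
$X_i\subseteq\mathbb{R}^{n_i}$. We write $\x=(\x_i)_{i\in\cN}$, and
$(\y_i,\x_{-i})$ for the vector $\x$ with its $i$-th block replaced by
$\y_i$. The $i$-th block of $\nabla F$ is $\nabla_iF$. The function $G$ is
\emph{separable} if $G(\x)=\sum_iG_i(\x_i)$.

\noindent\textbf{Assumptions.} The hypotheses and their labels are those
of \cite{DFKS}:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item the sets $X_i$ are closed, convex, and nonempty;
\item $F$ is continuously differentiable near $X$;
\item $\|\nabla F(\x)-\nabla F(\y)\|\le L_F\|\x-\y\|$ for $\x,\y\in X$;
\item $G:X\to\mathbb{R}$ is convex and continuous;
\item $V(\x)\to+\infty$ as $\|\x\|\to\infty$ in $X$.
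\end{enumerate}
Each block has a surrogate $\tF_i:X_i\times X\to\mathbb{R}$, whose gradient
in the first argument is denoted by $\nabla\tF_i$. For some $q>0$ and all
$\x\in X$ and $\y_i,\z_i\in X_i$:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\tF_i(\bullet;\x)$ is $q$-strongly convex, so that
\begin{multline*}
\tF_i(\z_i;\x)-\tF_i(\y_i;\x)\\
\ge\nabla\tF_i(\y_i;\x)^T(\z_i-\y_i)+\tfrac q2\|\z_i-\y_i\|^2;
\end{multline*}
\item $\nabla\tF_i(\x_i;\x)=\nabla_iF(\x)$;
\item the map $\nabla\tF_i(\y_i;\bullet)$ is Lipschitz on $X$.
\end{enumerate}
In F3 we shall use only continuity.

\noindent\textbf{Best-response map:} For $\x\in X$, let
$\hx(\x)\triangleq(\hx_i(\x))_{i\in\cN}$, where
\begin{equation}\label{eq:br}
\hx_i(\x)\triangleq\operatorname*{argmin}_{\y_i\in X_i}
\big\{\tF_i(\y_i;\x)+G(\y_i,\x_{-i})\big\}.
\end{equation}
The objective is continuous and strongly convex, so the minimizer exists
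and is unique.

This map need not be locally Lipschitz. On $X=\mathbb{R}^2$ take $F=0$,
$G(\x)=\|\x\|_2$, and $\tF_i(y;\x)=\frac12(y-x_i)^2$. Then
$\widehat x_1(1,0)=0$, while for $t>0$ the number $y=\widehat x_1(1,t)$
solves $y/\sqrt{y^2+t^2}=1-y$. This excludes $y=O(t)$ as $t\downarrow0$.

\noindent\textbf{Stationarity:} We call $\bx\in X$ stationary if
\begin{equation}\label{eq:stat}
\nabla F(\bx)^T(\y-\bx)+G(\y)-G(\bx)\ge0,\quad\forall\y\in X.
\end{equation}
This is equivalent to the definition in \cite{DFKS}, which asks for
$\boldsymbol\xi\in\partial G(\bx)$ with
$(\nabla F(\bx)+\boldsymbol\xi)^T(\y-\bx)\ge0$ on $X$. Indeed, such a
$\boldsymbol\xi$ yields \eqref{eq:stat} by the subgradient inequality.
Conversely, if $G$ is regarded as a function on $X$, then \eqref{eq:stat}
says that $\boldsymbol\xi=-\nabla F(\bx)$ is a subgradient. If $G$ is
regarded as a finite convex function on a neighborhood of $X$, the
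existence of $\boldsymbol\xi$ is the usual optimality condition for
minimizing $\nabla F(\bx)^T\y+G(\y)$ over $X$ \cite[Th.~27.4]{Rock}.

The following standard fact (cf.\ \cite[Prop.~1]{DFKS}) is proved in
Appendix~D.

\begin{proposition}\label{prop:fixed}
Assume A1--A5 and F1--F3. If $G$ is separable, each fixed-point of $\hx$
is a stationary point of \eqref{eq:problem}.
\end{proposition}

\section{Algorithmic Framework}\label{sec:alg}

The pools $\cS^k\subseteq\cN$ are random sets subject to one condition:
\begin{enumerate}[label=(A\arabic*),start=6,leftmargin=*]
\item $\cS^0,\cS^1,\dots$ are independent, and there is $p>0$ such that
$\mathbb{P}(i\in\cS^k)\ge p$ for all $i$ and $k$.
\end{enumerate}
The \emph{residual} of block $i$ at iteration $k$ is
$d_i^k\triangleq\|\hx_i(\x^k)-\x_i^k\|$. The greedy test sees it through a
function $E_i$ satisfying
\begin{equation}\label{eq:eb}
\underline{s}\,d_i^k\le E_i(\x^k)\le\bar s\,d_i^k
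\end{equation}
for constants $0<\underline{s}\le\bar s$. (Constants depending on $i$, as
in \cite{DFKS}, reduce to this case by taking their minimum and maximum.)

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: HyFLEXA \cite{DFKS}}
\smallskip\hrule\smallskip
\noindent\textbf{Data:} $\x^0\in X$, $\rho\in(0,1]$, step-sizes
$\{\gamma^k\}$, and tolerances $\varepsilon_i^k\ge0$. For $k=0,1,\dots$:
\begin{enumerate}[label=\texttt{(S.\arabic*)},leftmargin=*]
\item Stop if the termination test accepts $\x^k$.
\item Draw the pool $\cS^k$.
\item Take any $\hS^k\subseteq\cS^k$ having a member $l$ with
$E_l(\x^k)\ge\rho\max_{i\in\cS^k}E_i(\x^k)$.
\item For $i\in\hS^k$, take any $\z_i^k\in X_i$ with
$\|\z_i^k-\hx_i(\x^k)\|\le\varepsilon_i^k$.
\item Put $\x_i^{k+1}=\x_i^k+\gamma^k(\z_i^k-\x_i^k)$ for $i\in\hS^k$, and
$\x_i^{k+1}=\x_i^k$ for the other blocks.
\end{enumerate}
\smallskip\hrule\medskip

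As is implicit in \cite{DFKS}, the test in S.1 accepts only fixed-points
of $\hx$, and $\hS^k=\emptyset$ when $\cS^k=\emptyset$. The next two
theorems contain Theorems~2 and~3 of \cite{DFKS}, respectively.

\begin{theorem}\label{th:main}
Assume A1--A6 and F1--F3. Let the step-sizes and tolerances satisfy:
i)~$\gamma^k\in(0,1]$; ii)~$\gamma^k\to0$; iii)~$\sum_k\gamma^k=\infty$;
iv)~$\sum_k(\gamma^k)^2<\infty$; and
v)~$\varepsilon_i^k\le\gamma^k\alpha_1
\min\{\alpha_2,1/\|\nabla_iF(\x^k)\|\}$ for constants
$\alpha_1,\alpha_2\ge0$. If infinitely many tolerances are nonzero, let
$G$ also be Lipschitz on $X$. Then, w.p.1, Algorithm~1 either stops at a
fixed-point of $\hx$, or produces a bounded sequence all of whose limit
points are fixed-points of $\hx$. In the latter case, in particular, at
least one such limit point exists.
\end{theorem}
\begin{proof}The proof is in Appendix~C.\end{proof}

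\begin{theorem}\label{th:sep}
Let the hypotheses of Theorem~\ref{th:main} hold and let $G$ be separable.
Then, w.p.1, Algorithm~1 either stops at a stationary point of
\eqref{eq:problem}, or produces a bounded sequence all of whose limit
points are stationary.
\end{theorem}
\begin{proof}The proof is in Appendix~D.\end{proof}

\noindent\textbf{On the role of the sampling.} Assumption A6 enters only
through Lemma~\ref{lem:sampling}, for which pairwise independence is
enough. The event in that lemma is determined by the pools and the
step-sizes. On this event the conclusions hold for all admissible choices
in S.3 and S.4, even choices made with knowledge of the future pools.

\noindent\textbf{On the role of the step-size.} Condition iii) makes the
windows finite. Condition iv) makes both the sampling variances and the
effect of the errors summable. Constant step-sizes, which \cite{RHLP}
allows in its setting, lie outside the theorems of \cite{DFKS} and are not
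treated here.

\section{Conclusions}\label{sec:concl}

The almost sure convergence of HyFLEXA follows from its descent
inequality, one variance bound, and the Cauchy--Schwarz inequality on
windows of unit length. The same argument handles greedy subselection,
inexact updates, and nonseparable $G$, and it applies to every limit
point. Separability is needed only to identify fixed-points as stationary
points.

\appendix

Split $\{0,1,2,\dots\}$ into consecutive intervals $W_1,W_2,\dots$, the
\emph{windows}, ending each one as soon as its step-sizes sum to at least
one. The windows are not random. By i) and iii) they are finite, and
\begin{equation}\label{eq:window}
1\le\sum_{k\in W_j}\gamma^k\le2 .
\end{equation}

\subsection{On the sampling within a window}

The share of block $i$ in window $j$ is
\[
\mu_{ij}\triangleq\sum_{k\in W_j}\gamma^k\,\mathbf{1}\{i\in\cS^k\}.
\]

\begin{lemma}\label{lem:sampling}
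W.p.1, $\liminf_{j\to\infty}\mu_{ij}\ge p$ for all $i\in\cN$.
\end{lemma}
\begin{proof}
Fix $i$. The indicators are independent and have variance at most one, so
\[
\mathbb{E}\sum_j(\mu_{ij}-\mathbb{E}\mu_{ij})^2
=\sum_j\operatorname{Var}\mu_{ij}\le\sum_k(\gamma^k)^2<\infty .
\]
The series on the left is therefore finite w.p.1, and then its terms tend
to zero. Finally, $\mathbb{E}\mu_{ij}\ge p$ by A6 and \eqref{eq:window}.
\end{proof}

Everything below is deterministic.

\subsection{On the best-response map and the descent of $V$}

For all $\x\in X$ and $\y_i\in X_i$, writing $\hx_i$ for $\hx_i(\x)$, we
have
\begin{multline}\label{eq:key}
\nabla\tF_i(\y_i;\x)^T(\hx_i-\y_i)+G(\hx_i,\x_{-i})-G(\y_i,\x_{-i})\\
\le-\tfrac q2\|\hx_i-\y_i\|^2 .
\end{multline}
Indeed, \eqref{eq:br} gives
$G(\hx_i,\x_{-i})-G(\y_i,\x_{-i})\le\tF_i(\y_i;\x)-\tF_i(\hx_i;\x)$, and
F1 with $\z_i=\hx_i$ bounds the right side.

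\begin{lemma}[Closed graph]\label{lem:closed}
If $\x^m\to\bx$ in $X$ and $\hx_i(\x^m)\to\bu$, then $\bu=\hx_i(\bx)$.
\end{lemma}
\begin{proof}
Let $\bv=\hx_i(\bx)$ and $\y_i=(\bu+\bv)/2\in X_i$. Write \eqref{eq:key}
at $\x^m$ and let $m\to\infty$, using F3 and A4. Add \eqref{eq:key} at
$\bx$. The gradient terms cancel, because $\bu-\y_i=-(\bv-\y_i)$, leaving
\[
G(\bu,\bx_{-i})+G(\bv,\bx_{-i})-2G(\y_i,\bx_{-i})
\le-\tfrac q4\|\bu-\bv\|^2 .
\]
The left side is nonnegative by convexity, so $\bu=\bv$.
\end{proof}

Let $D^k\triangleq\max_{i\in\hS^k}d_i^k$, with $D^k=0$ if $\hS^k$ is
empty. With $\alpha\triangleq\alpha_1\max\{1,\alpha_2\}$, condition v)
gives
\begin{equation}\label{eq:err}
\varepsilon_i^k\le\alpha\gamma^k,\qquad
\varepsilon_i^k\,\|\nabla_iF(\x^k)\|\le\alpha\gamma^k .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
On every infinite run of Algorithm~1, $\{\x^k\}$ is bounded and
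$\sum_k\gamma^k(D^k)^2<\infty$.
\end{lemma}
\begin{proof}
The iterates lie in $X$ by A1 and i). Let $L_G$ be a Lipschitz constant of
$G$ if there is one. Otherwise the tolerances vanish from some iteration
on; we then start from that iteration and put $L_G=0$. Let $k$ be so large
that $N\gamma^k\le1$ and $L_F\gamma^k\le q/4$. Then
\[
\x^{k+1}=(1-\gamma^k|\hS^k|)\,\x^k
+\gamma^k\sum_{i\in\hS^k}(\z_i^k,\x_{-i}^k)
\]
is a convex combination. Apply Jensen's inequality to $G$, and to $F$ the
bound $F(\y)\le F(\x)+\nabla F(\x)^T(\y-\x)+\frac{L_F}2\|\y-\x\|^2$ given
by A3. We obtain
\[
V(\x^{k+1})-V(\x^k)\le\gamma^k\sum_{i\in\hS^k}(a_i+b_i),
\]
where
\begin{align*}
a_i&\triangleq\nabla_iF(\x^k)^T(\z_i^k-\x_i^k)
      +G(\z_i^k,\x_{-i}^k)-G(\x^k),\\
b_i&\triangleq\tfrac12L_F\gamma^k\|\z_i^k-\x_i^k\|^2 .
\end{align*}
Replacing $\z_i^k$ by $\hx_i(\x^k)$ changes $a_i$ by at most
$(\|\nabla_iF(\x^k)\|+L_G)\varepsilon_i^k$. By F2, it turns $a_i$ into the
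left side of \eqref{eq:key} with $\x=\x^k$ and $\y_i=\x_i^k$. Also,
$\|\z_i^k-\x_i^k\|^2\le2(d_i^k)^2+2\alpha^2$. Hence, by \eqref{eq:err},
\begin{align*}
a_i&\le-\tfrac q2(d_i^k)^2+(1+L_G)\alpha\gamma^k,\\
b_i&\le\tfrac q4(d_i^k)^2+L_F\alpha^2\gamma^k .
\end{align*}
With $C\triangleq N\alpha(1+L_G+L_F\alpha)$ we get, for all large $k$,
\[
V(\x^{k+1})\le V(\x^k)-\tfrac q4\gamma^k(D^k)^2+C(\gamma^k)^2 .
\]
Sum over $k$ and use iv). Both claims follow, since the continuous
coercive function $V$ has bounded sublevel sets and is bounded below
on $X$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Consider an infinite run whose pools satisfy the conclusion of
Lemma~\ref{lem:sampling}. It is bounded by Lemma~\ref{lem:descent}. Set
\[
\eta_j\triangleq\sum_{k\in W_j}\gamma^k(D^k+\alpha\gamma^k).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:window},
\[
\eta_j\le\Big(2\sum_{k\in W_j}\gamma^k(D^k)^2\Big)^{1/2}
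+\alpha\sum_{k\in W_j}(\gamma^k)^2 .
\]
Both sums are bounded by tails of convergent series, so $\eta_j\to0$. We
use this fact twice.

\emph{The iterates of a window are close together.} By S.4, S.5, and
\eqref{eq:err}, $\|\x^{k+1}-\x^k\|\le\sqrt N\gamma^k(D^k+\alpha\gamma^k)$.
Therefore
\begin{equation}\label{eq:diam}
\max_{k,k'\in W_j}\|\x^k-\x^{k'}\|\le\sqrt N\,\eta_j\to0 .
\end{equation}

\emph{Each block has a small residual somewhere in the window.} If
$i\in\cS^k$ and $l$ is the index in S.3, then \eqref{eq:eb} gives
$\rho\underline{s}\,d_i^k\le\rho E_i(\x^k)\le E_l(\x^k)\le\bar sD^k$.
Multiply by $\gamma^k$ and sum over those $k\in W_j$ with $i\in\cS^k$:
\[
\rho\underline{s}\,\mu_{ij}\min_{k\in W_j}d_i^k\le\bar s\,\eta_j .
\]
Since $\liminf_j\mu_{ij}>0$, it follows that
\begin{equation}\label{eq:min}
\min_{k\in W_j}d_i^k\to0\qquad\text{for every }i\in\cN .
\end{equation}

Now let a subsequence of $\{\x^k\}$ converge to $\bx$, and fix $i$.
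Replace each index of the subsequence by an index of the same window that
minimizes $d_i^k$. Along the new indices, $\x^k\to\bx$ by \eqref{eq:diam},
and so $\hx_i(\x^k)\to\bx_i$ by \eqref{eq:min}. Lemma~\ref{lem:closed}
gives $\hx_i(\bx)=\bx_i$. As $i$ was arbitrary, $\hx(\bx)=\bx$.
\hfill$\square$

\smallskip
\noindent\emph{Remark.} Although the theorems do not require it, we also
get $\|\hx(\x^k)-\x^k\|\to0$. The convex function $G$ has an affine
minorant on $X$ and $\{\x^k\}$ is bounded, so \eqref{eq:key} with
$\y_i=\x_i^k$ gives $(d_i^k)^2\le c\,(1+d_i^k)$ for some $c$ independent
of $k$. Thus the pairs $(\x^k,\hx(\x^k))$ are bounded. By
Lemma~\ref{lem:closed} and the theorem, all their limit points have the
form $(\bx,\bx)$.

\subsection{Proof of Proposition \ref{prop:fixed} and Theorem \ref{th:sep}}

Let $\hx(\bx)=\bx$, $\y\in X$, and $t\in(0,1]$. Compare the minimizer
$\bx_i$ in \eqref{eq:br} with $\bx_i+t(\y_i-\bx_i)$ and use the convexity
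of $G$:
\begin{multline*}
0\le\tF_i\big(\bx_i+t(\y_i-\bx_i);\bx\big)-\tF_i(\bx_i;\bx)\\
+t\,\big[G(\y_i,\bx_{-i})-G(\bx)\big].
\end{multline*}
Divide by $t$ and let $t\downarrow0$. By F2 and separability,
\[
0\le\nabla_iF(\bx)^T(\y_i-\bx_i)+G_i(\y_i)-G_i(\bx_i).
\]
The sum over $i$ is \eqref{eq:stat}, which proves
Proposition~\ref{prop:fixed}. Theorem~\ref{th:sep} follows from this
proposition and Theorem~\ref{th:main}.\hfill$\square$

\end{document}
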